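# Learning Equilibria Among Prospect Prosumers in Logarithmic Time and Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the time needed to learn an equilibrium in a stochastic game among $N$ prospect-theoretic prosumers is studied. For this game, Etesami, Saad, Mandayam, and Poor gave a distributed search that reaches an $\epsilon$-Nash equilibrium. It needs a signaling channel, and its analysis gives a time bound exponential in $N$. Here it is shown that, in large markets, probability weighting removes the need for both. For arbitrary price functions and private Prelec exponents at most $c<1$, an algorithm is proposed that uses only each prosumer's own realized payoffs. With high probability, it reaches a stationary $\epsilon$-Nash equilibrium in $O(\epsilon^{-2}\log N)$ rounds. The error is measured per unit of total decision weight and may be as small as order $N^{c-1}\log^2N$. This number of rounds is proved optimal, even among centralized procedures. For the unnormalized additive error, a threshold at $c=1/2$ is established. Under a gap condition, $O(\log N)$ rounds give error $e^{-N}$ when $c<1/2$, whereas error $1$ requires exponentially many rounds when $1/2<c<1$. The main tool is a small random perturbation that hides a prosumer's policy from all of its opponents at once.

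## I. Introduction

Households with renewable generators and batteries both produce and consume energy. Their purchases are coupled through prices, their stored energy evolves at random, and their view of uncertain outcomes is often better described by prospect theory (PT) [2] than by expected utility theory (EUT). A Nash equilibrium (NE) is a useful prediction for such a market only if these prosumers can reach it in reasonable time with the information they have. Since a grid serves many customers, the dependence of this time on their number $N$ is the central issue.

### A. Related Work

The game considered here was introduced in [1], where a stationary NE was shown to exist. The main algorithmic result, [1, Theorem 2], states that a random search converges almost surely to an $\epsilon$-NE. The search resembles regret testing [5], [6]. However, it uses expected prospect payoffs and satisfaction bits aggregated by the utility company. Moreover, its analysis bounds both the number of trials and their length by quantities exponential in $N$.

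Games with independent chains were later studied under EUT in [7], and with unknown transition probabilities in [8] and [9]. These works give polynomial-time guarantees for an averaged Nikaido–Isoda gap or for coarse correlated equilibria. However, their convergence to an $\epsilon$-NE requires payoff structure such as social concavity or variational stability. The recent PT learning scheme in [10] requires a potential.

Under EUT, some structure is unavoidable. General $N$-player games require exponentially or nearly exponentially many payoff queries [11]–[13]. Logarithmically many queries give a constant approximation when each player has influence $O(1/N)$ on the others [14]. To our knowledge, no subexponential learning time was known for the game of [1] with arbitrary prices.

### B. Contributions

We improve the convergence theorem of [1] for large markets with Prelec weighting [3], which is the weighting used in the examples of [1]. The learning time becomes logarithmic in $N$, and no signals are exchanged. Prices may depend on the demand profile in any way that keeps payoffs bounded.

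The decision weights in [1] do not sum to one, and their sum can be exponential in $N$. We therefore treat both the *additive* error of [1] and the *normalized* error, which is the additive error divided by this sum. The results are as follows.

| Prelec exponent | Error | Rounds |
|---|---|---|
| $c<1$ | normalized, $N^{c-1}\log^2N\lesssim\epsilon\le 1/40$ | $\Theta(\epsilon^{-2}\log N)$ |
| $c<1/2$ | additive $e^{-N}$, constant gap | $O(\log N)$ |
| $1/2<c<1$ | additive $1$, constant gap | $2^{\Omega(N)}$ |
| $c<1$ | additive $1$, no gap assumed | $2^{\Omega(N)}$ |
| $c=1$ (EUT) | a small constant | $2^{\Omega(N/\log N)}$, from [12] |

The gap is defined in Section IV. The first row includes the exponents $0.6$ and $0.8$ used in [1].

Several ingredients are borrowed. Normalized decision weights are due to Karmarkar [15]. Rieger and Wang [16] showed that, with many outcomes, the normalized value is governed by the weighting function near zero. Trembles go back to Selten [17], and moment matching was used for anonymous games in [18]. Lemma 4 combines standard strong data processing arguments [19], [20] with Marton's conditioning argument [21]. The new ingredient is a distribution over trembles that makes the perceived demands almost independent of the policies being played.

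Section II describes the model, and Section III constructs the trembles. Section IV presents the learning algorithm, Section V gives the lower bounds, and Section VI concludes. Proofs are collected in the Appendix.

**Notation:** The subscript $-i$ refers to all prosumers except $i$. We write $\mathbb I$ for an indicator and $\mathrm{KL}$ for relative entropy in nats. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

## II. System Model and Problem Formulation

### A. The Game Among Prosumers

We follow [1]. In round $t$, prosumer $i$ observes its storage level $S_i(t)\in\{0,\dots,S_i^{\max}\}$. It chooses a consumption $L_i(t)\in\{0,\dots,L_i^{\max}\}$ and a demand $D_i(t)\in\{0,\dots,D_i^{\max}\}$. Its storage then evolves as
$$S_i(t+1)=\min\big\{[S_i(t)+G_i(t)+D_i(t)-L_i(t)]^+,\,S_i^{\max}\big\}.$$
The generated energies $G_i(t)$ are i.i.d. over time and independent across prosumers.

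Let $\mathcal X_i$ be the set of feasible state–action pairs $x=(s,a)$, where $a=(l,d)$. Let $\mathcal X_i(d)$ be the pairs with demand $d$, and let $m\ge\max_i|\mathcal X_i|$. The transition probabilities are denoted by $W_i(s'|x)$. Given a satisfaction function $f_i$, a price function $p_i$, and a valuation function $v_i$, the value of one round is
$$u_i(x_i,\boldsymbol d_{-i})=v_i\big(f_i(a_i)-d_i\,p_i(\boldsymbol d)\big).$$
We assume only that $|u_i|\le1$.

**Assumption 1.** For every prosumer $i$:

1. $S_i^{\max}\ge1$, and $W_i(s'|x)\ge\lambda>0$ for all $s'$ and $x$.
2. Every demand is feasible at every storage level.
3. For every demand, there is a storage level at which two consumption levels are feasible with that demand.

The bound on $W_i$ is the one derived in the proof of [1, Lemma 1]. Suppose $L_i^{\max}\ge1$. Then items 2 and 3 hold for the product action sets of [1]. They also hold under the battery constraint $0\le s+d-l\le S_i^{\max}$ if $D_i^{\max}\le L_i^{\max}$. Indeed, $l=d$ is always feasible, $l=d-1$ is feasible at $s=0$ when $d\ge1$, and $l=1$ is feasible at $s=1$ when $d=0$.

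**Assumption 2.** Each weighting function $w_i:[0,1]\to[0,1]$ is continuous, and it is positive on $(0,1]$. There are $c\in(0,1)$ and $B\ge1$ such that each $\phi_i(y):=-\ln w_i(e^{-y})$ is twice continuously differentiable for $y\ge1$, with
$$0\le\phi_i'(y)\le By^{c-1},\qquad|\phi_i''(y)|\le By^{c-2}.$$

The Prelec functions $w_i(p)=\exp(-(-\ln p)^{c_i})$ with $0<c_i\le c$ satisfy this assumption with $B=1$. The exponents may differ across prosumers.

A stationary policy $\Psi_i(a|s)$ induces a unique stationary law $\rho_i$ on $\mathcal X_i$, called its occupation measure. For a stationary profile $\boldsymbol\Psi$, define
$$Z_i=\sum_{\boldsymbol x_{-i}}w_i\Big(\prod_{j\ne i}\rho_j(x_j)\Big),\qquad Q_i(\boldsymbol x_{-i})=\frac1{Z_i}\,w_i\Big(\prod_{j\ne i}\rho_j(x_j)\Big).$$
We call $Q_i$ the law *perceived* by prosumer $i$. The average prospect payoff derived in [1, Section III] is
$$V_i(\boldsymbol\Psi)=Z_i\langle\rho_i,K_i\rangle,\qquad K_i(x_i):=\mathbb E_{Q_i}[u_i(x_i,\boldsymbol d_{-i})].\tag{1}$$
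Neither $Z_i$ nor $K_i$ depends on $\Psi_i$. Against stationary opponents, prosumer $i$ thus faces a finite average-reward Markov decision process. Some deterministic stationary policy is optimal among all policies based on its own states and actions [1], [4].

### B. Equilibrium and Information

**Definition 1.** For a stationary profile, let
$$R_i=\max_{\Psi_i'}V_i(\Psi_i',\boldsymbol\Psi_{-i})-V_i(\boldsymbol\Psi).$$
The profile is an *additive $\epsilon$-NE* if $R_i\le\epsilon$ for all $i$. It is a *normalized $\epsilon$-NE* if $R_i\le\epsilon Z_i$ for all $i$.

The first notion is the one used in [1]. Adding a sure value $\epsilon$ to every round raises $V_i$ by exactly $\epsilon Z_i$. The second notion therefore says that no deviation is worth more than a sure value of $\epsilon$ per round. The two notions coincide under EUT, and they always coincide for $\epsilon=0$.

As in [1], each prosumer knows its own transition probabilities. As in [7]–[9], it observes only its own states, actions, and realized values $u_i$. It knows $N$ and the bounds $m,\lambda,c$. It need not know any price, valuation, or weighting function.

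Throughout, $\delta\in(0,1)$ is a failure probability and
$$\Lambda:=\ln(8mN/\delta).$$
In Sections III and IV, Assumptions 1 and 2 hold and $N\ge4m/\lambda^3$.

## III. Hiding a Policy from the Other Prosumers

Define the *reference* demand laws and payoffs by
$$\bar q_j(d)=\frac{|\mathcal X_j(d)|}{|\mathcal X_j|},\qquad\bar K_i(x_i)=\sum_{\boldsymbol d_{-i}}u_i(x_i,\boldsymbol d_{-i})\prod_{j\ne i}\bar q_j(d_j).$$
These do not depend on any policy. Our aim is to perturb arbitrary deterministic policies slightly so that every $K_i$ is close to $\bar K_i$.

We first give an informal explanation. Under Assumption 2, $Q_i$ is close to a product of laws proportional to $\rho_j^{\theta}$, where $\theta$ is roughly $N^{c-1}$. With uniform trembles, each factor is nearly uniform but leans toward the intended actions by about $\theta$. These biases can shift the total demand by about $N^c$, which exceeds its fluctuation $\sqrt N$ when $c>1/2$. They must therefore be cancelled. Moreover, $\theta$ varies with the observer's private weighting function. The next lemma cancels the bias in expectation, to any prescribed order, for all small $\theta$ at once.

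Fix an integer $r\ge1$ and a real number $H\ge2\ln N$. Let $\mathsf V=(k^j)_{j,k=1}^r$, and set
$$\nu_r=r!\,\|\mathsf V^{-1}\|_\infty,\qquad M=(4r)^{r+1}\nu_r\,m^{r+1}.$$

**Lemma 1.** Let $h^0:\mathcal X_i\to[0,H]$. For each demand $d$, let $x_d\in\mathcal X_i(d)$ satisfy $h^0(x_d)=H$. For $\omega=(d,k)$ with $1\le k\le r$, put
$$h^\omega(x)=h^0(x)+kMH\,\mathbb I_{\{x=x_d\}}.$$
Let $q^\omega_\theta$ be the law of the demand when $x\in\mathcal X_i$ is drawn with probability proportional to $e^{-\theta h^\omega(x)}$. Then there is a probability vector $\alpha$, independent of $\theta$, such that
$$\Big\|\sum_\omega\alpha_\omega q_\theta^\omega-\bar q_i\Big\|_\infty\le4(4rMH\theta)^{r+1}\qquad\text{for }0\le\theta\le\frac1{4rMH}.$$

*Proof:* The proof is in Appendix A, where (5) gives $\alpha$ explicitly.

**Definition 2.** Let $\sigma_i$ be a deterministic stationary policy, with stationary state law $\pi_i$ and occupation measure $\rho^{\sigma_i}$. A *masked version* $\Psi_i$ of $\sigma_i$ is obtained as follows.

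1. Set $h^0(s,a)=-\ln\pi_i(s)$ if $a=\sigma_i(s)$, and $h^0(s,a)=H$ otherwise.
2. For each $d$, fix a pair $x_d\in\mathcal X_i(d)$ that $\sigma_i$ does not use.
3. Draw $\omega_i$ once from the vector $\alpha$ of Lemma 1, and let $h_i=h^{\omega_i}$.
4. Set $\Psi_i(a|s)=e^{-h_i(s,a)}/\pi_i(s)$ for every feasible $a\ne\sigma_i(s)$. Give the remaining probability to $\sigma_i(s)$.

Since $\pi_i\ge\lambda\ge1/N$, we have $0\le h^0\le H$. Step 2 is possible by item 3 of Assumption 1.

**Lemma 2.** Every masked version is a valid stationary policy. Its occupation measure satisfies
$$\|\rho_i-\rho^{\sigma_i}\|_1\le Ne^{-H},\qquad\max_x|\ln\rho_i(x)+h_i(x)|\le1/N.$$

*Proof:* The proof is in Appendix B.

Masking thus barely changes a prosumer's actual behavior. The following theorem shows that it nevertheless hides that behavior from the others.

**Theorem 1.** Let the prosumers independently mask arbitrary deterministic policies $\sigma_1,\dots,\sigma_N$, and put $\tau=N^{c-1}H^c$. With probability at least $1-\delta/2$,
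$$\max_i\|K_i-\bar K_i\|_\infty\le C\big(\tau\Lambda+N\tau^{r+1}\big).$$
The constant $C$ depends only on $r,c,B,m$, and it is polynomial in $m$ for fixed $r,c,B$.

*Proof:* The proof is in Appendix C.

The prosumers therefore have no fixed point to search for. Each can optimize against $\bar K_i$, and masking keeps its choice from disturbing anyone else's optimization.

## IV. Learning an $\epsilon$-Nash Equilibrium Without Communication

The algorithm estimates $\bar K_i$, solves one Markov decision process, and masks the solution.

> **Algorithm 1: Rule for prosumer $i$**
>
> **Parameters:** $T$, $H$, $r$.
>
> 1. In each round $t=1,\dots,T$, draw $D_i(t)$ independently from $\bar q_i$. Draw $L_i(t)$ uniformly among the consumption levels feasible with $S_i(t)$ and $D_i(t)$.
> 2. Let $\hat K_i(x)$ be the average value observed at the visits to $x$, or $0$ if there were none.
> 3. Compute a deterministic stationary policy $\sigma_i$ maximizing $\langle\rho^{\sigma_i},\hat K_i\rangle$.
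> 4. Draw a masked version $\Psi_i$ of $\sigma_i$, and follow it forever.

Step 3 is a linear program with at most $m$ variables. Step 4 requires inverting an $r\times r$ matrix. For $\epsilon\in(0,1]$, let
$$T(\epsilon)=1+\Big\lceil\frac{64\,m\Lambda}{\lambda\epsilon^2}\Big\rceil.$$

**Lemma 3.** If $T=T(\epsilon)$, then $\max_i\|\hat K_i-\bar K_i\|_\infty\le\epsilon/4$ with probability at least $1-\delta/2$.

*Proof:* The proof is in Appendix D.

We can now state the main result.

**Theorem 2.** There is a constant $C_1=C_1(c,B,m)$, polynomial in $m$, with the following property. Suppose that
$$C_1N^{c-1}\Lambda^2\le\epsilon\le1.$$
Let every prosumer follow Algorithm 1 with $T=T(\epsilon)$, $H=2\ln N$, and $r=\lceil2/(1-c)\rceil$. Then, with probability at least $1-\delta$, the stationary profile played from round $T+1$ onward is a normalized $\epsilon$-NE.

*Proof:* The proof is in Appendix E.

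For the additive error, the best responses must be identified exactly. This calls for a nondegeneracy condition.

**Definition 3.** The game has *gap* $\Delta\in(0,1]$ if each prosumer $i$ has a deterministic stationary policy $\sigma_i^*$ such that
$$\langle\rho^{\sigma_i^*},\bar K_i\rangle\ge\langle\rho^{\sigma},\bar K_i\rangle+\Delta$$
for every other deterministic stationary policy $\sigma$.

This condition concerns only the averages of the payoffs under the reference laws. It does not require $\sigma_i^*$ to be dominant, or $(\sigma_1^*,\dots,\sigma_N^*)$ to be an equilibrium.

**Theorem 3.** Let $c<1/2$. There is a constant $C_2=C_2(c,B,m)$, polynomial in $m$, with the following property. Suppose that the game has gap $\Delta\ge C_2N^{2c-1}\Lambda$. Let every prosumer follow Algorithm 1 with $T=T(\Delta)$, $H=N(2+\ln m)$, and $r=\lceil1/(1-2c)\rceil$. Then, with probability at least $1-\delta$, the stationary profile played from round $T+1$ onward is an additive $e^{-N}$-NE.

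*Proof:* The proof is in Appendix E.

**Remark 1.** These are large-market results, and the constants are far from practical. Theorem 2 of [1] applies to every $N$ and every continuous weighting function, which ours do not. Where its feedback and signaling bit are available, the output of Algorithm 1 can serve as the first candidate of its search, and its almost sure guarantee is retained.

**Remark 2.** Our proofs use the fact that (1) weights each joint state–action profile separately, so they do not cover cumulative PT. Assumption 1 also excludes the variant simulated in [1], where demand is a fixed function of storage and consumption.

## V. Lower Bounds on the Learning Time

A *$T$-round procedure* knows the whole game except the prices. It controls all prosumers for $T$ rounds, observes all states and realized values, and then outputs a stationary profile. It may randomize and use unlimited computation. Every distributed algorithm based on realized values is such a procedure, with or without communication.

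**Theorem 4.** Consider games satisfying Assumption 1 with $m=6$ and $\lambda=1/2$, in which all prosumers have the same fixed Prelec exponent $c$. In parts (a)–(c), every $T$-round procedure succeeds with probability $o(1)$ on some such game, uniformly as $N\to\infty$.

- **(a)** The goal is a normalized $\epsilon$-NE, where $0<c<1$, $2^{-N/250}\le\epsilon\le1/40$, and $T\le\ln N/(2400\epsilon^2)$.
- **(b)** The goal is an additive $1$-NE, where $0<c<1$ and $T\le2^{N/130}$.
- **(c)** The goal is an additive $1$-NE, where $1/2<c<1$, $T\le2^{N/130}$, and the game is promised to have gap $1/9$.

In addition:

- **(d)** If $c=1$ and prices may be negative, there is a constant $\epsilon_0>0$ such that finding an $\epsilon_0$-NE with probability $1/2$ requires $2^{\Omega(N/\log N)}$ rounds.

*Proof:* The proof is in Appendix F.

Part (a) shows that the number of rounds in Theorem 2 is optimal in both $N$ and $\epsilon$. Part (b) shows that the normalization cannot be dropped from Theorem 2, nor the gap from Theorem 3. Part (c) shows that the threshold $1/2$ in Theorem 3 cannot be raised. Part (d), a direct consequence of [12], shows that the speedup is caused by probability weighting.

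## VI. Conclusion

We have shown that a large population of Prelec prosumers can learn a normalized $\epsilon$-NE under arbitrary prices, without communication, in an optimal $\Theta(\epsilon^{-2}\log N)$ rounds. For the additive error in games with a gap, the learning time changes from logarithmic to exponential at $c=1/2$.

The case $c=1/2$ of this threshold remains open, as does the learning time for normalized errors below the range of Theorem 2. It would also be interesting to know whether logarithmic time is possible when prosumers must learn their own generation laws.

## Appendix

### A. Proof of Lemma 1

We drop the index $i$ and let $n=|\mathcal X|$. By Assumption 1, $n\ge3$. The first column of $\mathsf V$ consists of ones, so $\nu_r\ge1$ and $M\ge1$.

Put $t=MH\theta$, and regard $t$ as a complex variable in the disk $|t|\le1/(4r)$. Define
$$z_d(t)=\sum_{x\in\mathcal X(d)}e^{-th^0(x)/(MH)},\qquad z=\sum_dz_d,\qquad q^0(d)=\frac{z_d}{z},$$
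$$b_k(t)=e^{-t/M}(1-e^{-kt}),\qquad\psi_k=\frac{b_k}{z-b_k},\qquad\Gamma=\frac1r\sum_{k=1}^r\psi_k.$$
Choosing $\omega=(d',k)$ lowers $z_{d'}$ by $b_k$. Hence
$$q^{(d',k)}(d)=\frac{z_d-b_k\mathbb I_{\{d=d'\}}}{z-b_k}=q^0(d)+\psi_k\big(q^0(d)-\mathbb I_{\{d=d'\}}\big).\tag{2}$$

*Estimates on the disk.* Let $b_k^*=1-e^{-kt}$. Since $|e^y-1|\le1.2|y|$ for $|y|\le1/4$,
$$|z_d-n\bar q(d)|\le\frac{0.3\,n\bar q(d)}M,\quad|z-n|\le\frac{0.3\,n}M,\quad|b_k^*|\le0.3,\quad|b_k-b_k^*|\le\frac{0.09}M.$$
It follows that $|z|\ge0.7n$, $|b_k|\le0.39$, and $|z-b_k|\ge n/2$. All the functions above are therefore analytic on the disk, with $|\psi_k|\le1$, $|\Gamma|\le1$, and $|q^\omega(d)|\le3$.

Let $\psi(t)=(1-e^{-t})/(n-1+e^{-t})$. The same estimates give
$$|q^0(d)-\bar q(d)|\le\frac1M,\qquad|\psi_k(t)-\psi(kt)|=\frac{|n(b_k-b_k^*)+b_k^*(n-z)|}{|z-b_k|\,|n-b_k^*|}\le\frac1M.\tag{3}$$

*No derivative of $\psi$ vanishes at zero.* Near zero, $\psi(t)=\sum_{p\ge1}n^{-p}(1-e^{-t})^p$. For $j\ge1$, the $j$th derivative of $(1-e^{-t})^p$ at zero is an integer $e_{j,p}$, which is zero for $p>j$. Since $\sum_{p\ge1}(1-e^{-t})^p=e^t-1$, we have $\sum_pe_{j,p}=1$. Thus
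$$n^j\psi^{(j)}(0)=\sum_{p=1}^je_{j,p}\,n^{j-p}\equiv1\pmod{n-1}.$$
As $n-1\ge2$, this integer is nonzero. Therefore
$$|\psi^{(j)}(0)|\ge m^{-j}.\tag{4}$$

*Choice of $\alpha$.* Let $J(F)$ be the vector of Taylor coefficients of $F$ at zero, of orders $1,\dots,r$. These are real for all the functions considered here. Cauchy's estimate gives $\|J(F)\|_\infty\le(4r)^r\sup|F|$, with the supremum taken over the disk.

Let $A$ and $A^*$ be the matrices whose $k$th columns are $J(\psi_k)$ and $J(\psi(k\,\cdot))$, respectively. Then $A^*=\operatorname{diag}(\psi^{(j)}(0)/j!)\,\mathsf V$, so (4) gives $\|(A^*)^{-1}\|_\infty\le\nu_rm^r$. By (3), $\|A-A^*\|_\infty\le r(4r)^r/M$. The product of these two bounds is less than $1/2$. Hence $A$ is invertible and $\|A^{-1}\|_\infty\le2\nu_rm^r$. Define
$$\alpha_{(d,k)}=\frac{\bar q(d)}r+\Big[A^{-1}J\big((1+\Gamma)(q^0(d)-\bar q(d))\big)\Big]_k.\tag{5}$$
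The second term has absolute value at most
$$2\nu_rm^r\cdot(4r)^r\cdot\frac2M=\frac1{rm}\le\frac{\bar q(d)}r,$$
and its sum over $d$ is zero. Thus $\alpha$ is a probability vector.

By (5), $\sum_d\alpha_{(d,k)}=1/r$ for every $k$. Averaging (2) now gives
$$\sum_\omega\alpha_\omega q^\omega(d)-\bar q(d)=(1+\Gamma)\big(q^0(d)-\bar q(d)\big)-\sum_k\Big(\alpha_{(d,k)}-\frac{\bar q(d)}r\Big)\psi_k.$$
This function vanishes at $t=0$. By (5), so do its first $r$ derivatives. It is bounded by $4$ on the disk. Dividing by $t^{r+1}$ and applying the maximum principle bounds it by $4(4r|t|)^{r+1}$. ∎

### B. Proof of Lemma 2

We drop the index $i$ and put $\eta=me^{-H}/\lambda$. The conditions on $N$ and $H$ give
$$4\eta/\lambda^2\le Ne^{-H}\le1/N.$$
In each state, the actions other than $\sigma(s)$ receive total probability at most $\eta<1$. Hence $\Psi$ is a valid policy.

Let $P$ and $P'$ be the state transition matrices of $\sigma$ and $\Psi$, with stationary laws $\pi$ and $\pi'$. Corresponding rows differ by at most $2\eta$ in $\ell_1$, and all entries are at least $\lambda$. Thus
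$$\|\pi'-\pi\|_1\le\|\pi'(P'-P)\|_1+\|(\pi'-\pi)P\|_1\le2\eta+(1-\lambda)\|\pi'-\pi\|_1.$$
This gives $\|\pi'-\pi\|_1\le2\eta/\lambda$, and so
$$\|\rho-\rho^\sigma\|_1\le2\eta/\lambda+2\eta\le Ne^{-H}.$$

It also gives $|\pi'(s)/\pi(s)-1|\le\eta/\lambda^2$. The quantity $\rho(s,a)e^{h(s,a)}$ equals $\pi'(s)/\pi(s)$ when $a\ne\sigma(s)$. When $a=\sigma(s)$, it has an additional factor in $[1-\eta,1]$. In both cases it is within $2\eta/\lambda^2\le1/2$ of one. Its logarithm is therefore at most $4\eta/\lambda^2\le1/N$ in absolute value. ∎

### C. Proof of Theorem 1

We first prove a concentration inequality whose bound does not depend on the number of coordinates.

**Lemma 4.** Let $\omega_j$ be finitely many independent random variables with finite ranges. Let $q_j^{\omega_j}$ be probability vectors with positive means $\tilde q_j$, and suppose that $|q_j^{\omega_j}(d)/\tilde q_j(d)-1|\le\beta$ always. For $|g|\le1$, put
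$$F(\boldsymbol\omega)=\sum_{\boldsymbol d}g(\boldsymbol d)\prod_jq_j^{\omega_j}(d_j).$$
Then $\mathbb P\{|F-\mathbb EF|>2\beta\sqrt\Lambda\}\le2e^{-\Lambda}$.

*Proof:* Let $\mu_j$ be the law of $\omega_j$. For any other law $\mu'$ on its support, the mixture $q'=\sum_\omega\mu'(\omega)q_j^\omega$ satisfies
$$|q'(d)/\tilde q_j(d)-1|\le\beta\|\mu'-\mu_j\|_1.$$
Bounding relative entropy by the chi-square divergence and using Pinsker's inequality gives
$$\mathrm{KL}(q'\|\tilde q_j)\le\beta^2\|\mu'-\mu_j\|_1^2\le2\beta^2\,\mathrm{KL}(\mu'\|\mu_j).\tag{6}$$

Suppose that the event $E=\{F-\mathbb EF>2\beta\sqrt\Lambda\}$ has probability $p>0$. Draw $\boldsymbol\omega$ conditionally on $E$, and then draw $\boldsymbol d$ from $\prod_jq_j^{\omega_j}$. Let $\nu$ be the resulting law of $\boldsymbol d$. In this experiment, $d_j$ is independent of $\boldsymbol d_{<j}$ given $\boldsymbol\omega_{<j}$. The chain rule, convexity, and (6) yield
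$$\begin{aligned}\mathrm{KL}\Big(\nu\,\Big\|\prod_j\tilde q_j\Big)&\le\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{law}(d_j|\boldsymbol\omega_{<j})\,\|\,\tilde q_j\big)\\&\le2\beta^2\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_j|\boldsymbol\omega_{<j})\,\|\,\mu_j\big)=2\beta^2\ln\frac1p.\end{aligned}$$
The means of $g$ under $\nu$ and $\prod_j\tilde q_j$ are $\mathbb E[F|E]$ and $\mathbb EF$, respectively. By Pinsker's inequality,
$$2\beta\sqrt\Lambda<\mathbb E[F|E]-\mathbb EF\le2\beta\sqrt{\ln(1/p)}.$$
Hence $p<e^{-\Lambda}$. Replacing $g$ by $-g$ bounds the other tail. ∎

We now prove the theorem. Fix a prosumer $i$ and write $\phi=\phi_i$. Let $\bar H=(1+rM)H$, so that $0\le h_j\le\bar H$. Below, $C$ denotes constants of the kind allowed in the statement. Since $\|K_i-\bar K_i\|_\infty\le2$ always, we may assume
$$2mB(1+rM)\tau\le1/4.\tag{7}$$

*Step 1: Choice of $\theta$.* For given masks $\boldsymbol\omega$, let
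$$Y(\boldsymbol x_{-i})=\sum_{j\ne i}h_j(x_j).$$
Let $P_\theta$ be the product law proportional to $e^{-\theta Y}$. Put $\bar y(\theta)=\mathbb E_{\boldsymbol\omega}\mathbb E_{P_\theta}Y$, which is continuous in $\theta$.

For $0\le\theta\le1/(4\bar H)$, each factor of $P_\theta$ gives every pair probability at least $e^{-1/4}/m\ge3/(4m)$. Each $h_j$ takes a value of at least $H$. Thus $\bar y(\theta)\ge NH/(2m)\ge1$. By Assumption 2 and (7),
$$0\le\phi'(\bar y(\theta))\le\frac{2mB\tau}H\le\frac1{4\bar H}.$$
The intermediate value theorem gives a $\theta\in[0,1/(4\bar H)]$ with $\theta=\phi'(\bar y(\theta))$. Fix this $\theta$ and write $\bar y=\bar y(\theta)$. Neither depends on $\boldsymbol\omega$. With $\beta=4\theta\bar H$ and $\kappa=(4B/c)\bar y^{\,c-2}$, we have
$$\beta\le\min\{1,C\tau\},\qquad\kappa N\bar H^2\le C\tau.\tag{8}$$

*Step 2: $Q_i$ is close to $P_\theta$.* For every $y\ge1$,
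$$|\phi(y)-\phi(\bar y)-\theta(y-\bar y)|\le\kappa(y-\bar y)^2.\tag{9}$$
For $y\ge\bar y/2$, this follows from Taylor's theorem. For $y<\bar y/2$, both $\phi'(u)$ and $\theta$ lie in $[0,Bu^{c-1}]$ when $y\le u\le\bar y$. The left side is then at most $B\bar y^{\,c}/c$, while $(y-\bar y)^2\ge\bar y^2/4$.

The quantity $\mathbb E_{P_\theta}Y$ is a sum of independent functions of the $\omega_j$, each with values in $[0,\bar H]$. By Hoeffding's inequality, with probability at least $1-2e^{-2\Lambda}$,
$$|\mathbb E_{P_\theta}Y-\bar y|\le\bar H\sqrt{N\Lambda}.\tag{10}$$
Fix masks satisfying (10).

Let $Y'=-\sum_{j\ne i}\ln\rho_j(x_j)$, so that $Q_i\propto e^{-\phi(Y')}$. Lemma 2 gives $|Y'-Y|\le1$. Every prosumer has at least two states, so $\rho_j(x)\le1-\lambda$ and $Y'\ge(N-1)\lambda\ge1$.

Put $\Xi=(Y-\mathbb E_{P_\theta}Y)^2/(N\bar H^2)$. By (9) and (10), we can write $Q_i\propto e^{-\mathcal E}P_\theta$, where
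$$|\mathcal E|\le\theta+3\kappa\big(1+N\bar H^2\Xi+N\bar H^2\Lambda\big)\le\xi(1+\Xi),\qquad\xi:=\theta+6\kappa N\bar H^2\Lambda.$$
By (8), $\xi\le C\tau\Lambda$.

Hoeffding's inequality under $P_\theta$ gives $P_\theta\{\Xi>u\}\le2e^{-2u}$, and hence $\mathbb E_{P_\theta}e^\Xi\le3$. If $\xi\le1$, convexity gives
$$\mathbb E_{P_\theta}|e^{-\mathcal E}-1|\le\mathbb E_{P_\theta}\big[e^{\xi(1+\Xi)}-1\big]\le\xi\,\mathbb E_{P_\theta}e^{1+\Xi}\le9\xi.$$
Normalizing $e^{-\mathcal E}P_\theta$ changes it by at most a further $9\xi$ in $\ell_1$. Therefore
$$\|Q_i-P_\theta\|_1\le18\xi\le C\tau\Lambda.\tag{11}$$
This bound is trivial if $\xi>1$.

*Step 3: Comparison with the reference law.* Under $P_\theta$, the demands are independent, with the laws $q_{j,\theta}^{\omega_j}$ of Lemma 1. Let $\tilde q_j$ be the mean of this law over $\omega_j$. Both $q_{j,\theta}^{\omega_j}(d)$ and $\tilde q_j(d)$ are within a factor $e^{\theta\bar H}$ of $\bar q_j(d)$. Their ratio is thus within $e^{\beta/2}-1\le\beta$ of one.

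Apply Lemma 4 to $g=u_i(x_i,\cdot)$ for each $x_i$. With probability at least $1-2me^{-\Lambda}$, for all $x_i$,
$$\Big|\mathbb E_{P_\theta}u_i(x_i,\cdot)-\mathbb E_{\prod_{j\ne i}\tilde q_j}u_i(x_i,\cdot)\Big|\le2\beta\sqrt\Lambda.\tag{12}$$
Finally, $4rMH\theta\le\beta\le1$, so Lemma 1 gives
$$\Big\|\prod_{j\ne i}\tilde q_j-\prod_{j\ne i}\bar q_j\Big\|_1\le\sum_{j\ne i}\|\tilde q_j-\bar q_j\|_1\le4mN\beta^{r+1}.\tag{13}$$

Adding (11)–(13) and using (8) proves the bound for prosumer $i$. The failure probability is at most $2e^{-2\Lambda}+2me^{-\Lambda}\le\delta/(2N)$. A union bound over $i$ completes the proof. ∎

### D. Proof of Lemma 3

Fix $i$ and $x\in\mathcal X_i(d)$. In every round $t\ge2$, the conditional probability of visiting $x$, given the past, is at least
$$\lambda\,\bar q_i(d)/|\mathcal X_i(d)|\ge\lambda/m.$$
Let $n_0=32\Lambda/\epsilon^2$. The number of visits stochastically dominates a binomial variable with mean at least $2n_0$. By Chernoff's bound, it is less than $n_0$ with probability at most $e^{-n_0/4}\le e^{-\Lambda}$.

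During exploration, the profiles $\boldsymbol D_{-i}(t)$ are i.i.d. with law $\prod_{j\ne i}\bar q_j$. They are independent of the whole state–action trajectory of prosumer $i$. Given that trajectory, the values observed at $x$ are therefore i.i.d. in $[-1,1]$ with mean $\bar K_i(x)$. If there are at least $n_0$ of them, Hoeffding's inequality bounds the probability of an error above $\epsilon/4$ by $2e^{-n_0\epsilon^2/32}=2e^{-\Lambda}$.

The total failure probability is at most $3mNe^{-\Lambda}\le\delta/2$. ∎

### E. Proof of Theorems 2 and 3

Given the exploration data, the policies $\sigma_i$ are fixed and the masks are independent. Hence the conclusions of Lemma 3 and Theorem 1 hold together with probability at least $1-\delta$. We work on this event.

*Theorem 2.* Here $\tau=N^{c-1}(2\ln N)^c\le2N^{c-1}\Lambda$. Also $N\tau^r\le(2\ln N)^r/N$, which is bounded in terms of $r$. For a suitable $C_1\ge4$, Theorem 1 thus gives $\|K_i-\bar K_i\|_\infty\le\epsilon/8$. By Lemma 3, $\|K_i-\hat K_i\|_\infty\le3\epsilon/8$.

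The policy $\sigma_i$ is optimal for $\hat K_i$, and $\|K_i\|_\infty\le1$. By (1) and Lemma 2,
$$\frac{R_i}{Z_i}\le2\|K_i-\hat K_i\|_\infty+\|\rho_i-\rho^{\sigma_i}\|_1\le\frac{3\epsilon}4+\frac1N\le\epsilon.$$

*Theorem 3.* Here $H\ge2\ln N$, $\tau=N^{2c-1}(2+\ln m)^c$, and $N\tau^r\le(2+\ln m)^r$. For a suitable $C_2$, Theorem 1 gives $\|K_i-\bar K_i\|_\infty\le\Delta/4$. Lemma 3 gives $\|\hat K_i-\bar K_i\|_\infty\le\Delta/4$.

By Definition 3, $\sigma_i^*$ is then the unique optimal deterministic policy for both $\hat K_i$ and $K_i$. Thus $\sigma_i=\sigma_i^*$, and this policy is an exact best response to the masked opponents. Since $w_i\le1$, we have $Z_i\le m^N$. Lemma 2 now gives
$$R_i\le Z_i\|\rho_i-\rho^{\sigma_i}\|_1\le m^NNe^{-H}=Ne^{-2N}\le e^{-N}.$$
∎

### F. Proof of Theorem 4

*The games.* Let $S_i^{\max}=L_i^{\max}=D_i^{\max}=1$, and impose the battery constraint. Let $G_i=\pm1$ with equal probability. The next state is then uniform whatever the current state and action. Assumption 1 holds with $m=6$ and $\lambda=1/2$. Each demand belongs to three pairs, so $\bar q_i$ is uniform.

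Let $v_i$ be the identity, $f_i=l/2$, and $p_i=(1-g_i(\boldsymbol d_{-i}))/2$, where $|g_i|\le1$. The values of the feasible actions $(l,d)$ are as follows.

| State | $(0,0)$ | $(1,1)$ | Third action |
|---|---|---|---|
| $s=0$ | $0$ | $g_i/2$ | $(0,1)$, with value $(g_i-1)/2$ |
| $s=1$ | $0$ | $g_i/2$ | $(1,0)$, with value $1/2$ |

Call the shortfall of $K_i(s,a)$ from $\max_{a'}K_i(s,a')$ the *loss* of the pair $(s,a)$. Since actions do not affect states, $R_i/Z_i$ is the mean loss under $\rho_i$.

Let $n=\lfloor N/3\rfloor$, and divide the prosumers into three groups.

- There are $n$ *buyers*, with $g_i\equiv1/2$. Their best actions are $(1,1)$ in state $0$ and $(1,0)$ in state $1$. Every other pair has loss at least $1/4$.
- There are $n$ *abstainers*, with $g_i\equiv-1/2$. Their best actions are $(0,0)$ in state $0$ and $(1,0)$ in state $1$. Every other pair has loss at least $1/4$.
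- The remaining prosumers are *tested*.

Put $\mu=20\epsilon\le1/2$. Each tested prosumer has an independent uniform hidden sign $\chi_i$. Given the signs, let $\gamma_i(\boldsymbol z)\in\{-1,1\}$ be independent with mean $\chi_i\mu$, for all tested $i$ and all $\boldsymbol z\in\{0,1\}^n$. In parts (a) and (b), set $g_i=\gamma_i(\boldsymbol z)$, where $\boldsymbol z$ is the buyers' demand profile. It suffices to bound the success probability on this random game.

*Part (a), Step 1: The signs cannot all be recovered.* A round reveals information about at most one column $(\gamma_i(\boldsymbol z))_i$. Give the procedure each such column in full, and add columns until exactly $T$ distinct ones have been revealed. This is possible because $T\le2^n$ for large $N$. For each tested prosumer, the procedure then holds $T$ independent tosses of a coin with mean $\chi_i\mu$.

The relative entropy between the two possible laws of these tosses is
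$$T\mu\ln\frac{1+\mu}{1-\mu}\le3T\mu^2\le\tfrac12\ln N.$$
Any test between two equally likely laws errs with probability at least $\frac14e^{-\mathrm{KL}}$ [22, Lemma 2.6]. The testing problems of different prosumers are independent. Thus every guess of all the signs is correct with probability at most
$$\Big(1-\frac1{4\sqrt N}\Big)^n=o(1).$$

*Step 2: Perceived demands are spread out.* Call a profile *regular* if every buyer gives occupation at least $1/4$ to each of its two best pairs. A normalized $\epsilon$-NE is regular, since a buyer's other pairs have total occupation at most $4\epsilon\le1/10$.

Fix a regular profile, a tested prosumer $i$, and $k=\lfloor n/24\rfloor\ge1$. Write $Q_i(\boldsymbol z)$ for the perceived probability of the buyers' demand profile $\boldsymbol z$. Let $I$ be a set of $k$ buyers. In each $\boldsymbol x_{-i}$ with buyer demands $\boldsymbol z$, replace the pair of every buyer in $I$ by its best pair with the opposite demand.

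This map is at most $3^k$-to-one. The image of a profile of probability $p$ has probability at least $4^{-k}p$. By subadditivity of $y^c$, the Prelec function satisfies $w(4^{-k}p)\ge4^{-k}w(p)$. Hence the vector $\boldsymbol z^I$ obtained by flipping the coordinates in $I$ satisfies
$$Q_i(\boldsymbol z^I)\ge12^{-k}Q_i(\boldsymbol z).$$
Summing over the $\binom nk\ge24^k$ choices of $I$ gives
$$\max_{\boldsymbol z}Q_i(\boldsymbol z)\le\zeta:=2^{-k}=O(2^{-N/72}).$$

*Step 3: An equilibrium reveals the signs.* Condition on the signs and on the procedure's whole history, and suppose that its output is regular. This fixes every $Q_i$, while the unrevealed entries remain independent. The sum $\sum_{\boldsymbol z}Q_i(\boldsymbol z)\gamma_i(\boldsymbol z)$ has conditional mean within $2T\zeta$ of $\chi_i\mu$, and conditional variance at most $\zeta$.

Since $\epsilon\ge2^{-N/250}$ and $3/250<1/72$, both $T\zeta/\mu$ and $N\zeta/\mu^2$ tend to zero. By Chebyshev's inequality and a union bound, with conditional probability $1-o(1)$,
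$$\chi_i\sum_{\boldsymbol z}Q_i(\boldsymbol z)\gamma_i(\boldsymbol z)\ge3\mu/4\qquad\text{for every tested }i.\tag{14}$$
In particular,
$$\chi_i\,\mathbb E_{Q_i}g_i\ge\mu/2=10\epsilon.\tag{15}$$

In state $0$, call demand $1$ correct if $\chi_i=1$, and demand $0$ correct otherwise. By (15), an incorrect demand has loss at least $5\epsilon$. State $0$ has probability $1/2$. In a normalized $\epsilon$-NE, the incorrect demand therefore has conditional probability at most $2/5$, and the more likely demand reveals $\chi_i$. By Step 1, the procedure outputs such an equilibrium with probability $o(1)$.

*Part (b).* Fix any stationary profile. For each of the $2^{N-1}$ state profiles of the opponents of $i$, choosing their most likely actions gives a state–action profile of probability at least $6^{-N}$. Thus, for $c<1$ and large $N$,
$$Z_i\ge2^{N-1}\exp\big(-(N\ln6)^c\big)\ge2^{N/2}.\tag{16}$$
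An additive $1$-NE is therefore a normalized $\epsilon$-NE with $\epsilon=2^{-N/250}$. For large $N$, we have $2^{N/130}\le\ln N/(2400\epsilon^2)$, so part (a) applies.

*Part (c).* Keep $\epsilon=2^{-N/250}$. Let $E$ be the event that at least $n/4$ abstainers have demand $1$. For tested prosumers, set $g_i=1/2$ on $E$ and $g_i=\gamma_i(\boldsymbol z)$ otherwise.

Under the reference laws, $E$ has probability at least $1-e^{-n/8}$. For every choice of the tables, the reference payoffs of a tested prosumer are thus within $o(1)$ of those of a buyer. Buyers and abstainers have gap $1/8$. Hence the game has gap $1/9$ for large $N$.

In an additive $1$-NE, (16) implies that each abstainer's pairs with demand $1$ have occupation at most $4\cdot2^{-N/2}$. Every profile in $E$ then has probability $e^{-\Omega(N^2)}$ and weight $e^{-\Omega(N^{2c})}$. Since $2c>1$, every tested $i$ has
$$Q_i(E)\le6^Ne^{-\Omega(N^{2c})}=o(\mu).$$
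Consequently, (14) still implies (15) at any additive $1$-NE. The rest of the proof of part (a) is unchanged.

*Part (d).* We use [12, Theorem 1.1]. For some constant $\epsilon_0>0$, any randomized algorithm that finds an $\epsilon_0$-NE with probability at least $1/2$, in every $N$-player two-action game with payoffs in $[0,1]$, makes $2^{\Omega(N/\log N)}$ queries. A query returns all players' payoffs at one pure profile.

Given such a game with payoffs $F_i$, keep the dynamics above and let $v_i$ be the identity. Take $f_i=0$ and
$$p_i(\boldsymbol d)=F_i(0,\boldsymbol d_{-i})-F_i(1,\boldsymbol d_{-i}).$$
Then $u_i=F_i(\boldsymbol d)-F_i(0,\boldsymbol d_{-i})$, and one round can be simulated with $N+1$ queries.

For $c=1$, we have $Z_i=1$. Both demands are feasible in both states, so the demand marginals of a stationary $\epsilon_0$-NE form an $\epsilon_0$-NE of the given game. Hence $T(N+1)\ge2^{\Omega(N/\log N)}$, which proves the claim. ∎
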